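# SEX AND PORTFOLIO RUIN: A TWOFOLD THRESHOLD

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We ask how poor an investment sex can be on an almost smooth landscape. The population is haploid, has $\ell$ unlinked biallelic loci, mates at random and does not mutate. Each good allele multiplies viability by $b$, up to epistasis worth a bounded number of good alleles. If $b>2$, an infinite population that initially contains the all-good genotype carries, on time average, boundedly many bad alleles per individual. If $1<b\le2$ and $\ell$ is large enough, there is a fixed landscape of this kind on which an infinite population, started from the uniform distribution, climbs almost to the top and then fixes the bad allele at every locus. At $b=2$ its loss of logarithmic growth, against either the best or a random genotype, is the largest possible up to an additive constant. On the same landscapes, for suitable fecundity, sufficiently large finite sexual populations with uniformly random founders die out with high probability, while their clonal counterparts survive.

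**Keywords:** Evolution, Sexual Reproduction, Learning Algorithms, Epistasis

## 1. INTRODUCTION

Imagine an investor in a market where every stock pays the same dividend year after year. She always moves her money towards the funds that are outperforming her portfolio. She might miss the best stock, but one would hardly expect her to find an excellent one and then trade her way down to one of the worst.

Edhan, Hellman and Sherill-Rofe (2015), henceforth EHS, describe sexual reproduction as an investor of this kind. Like Chastain et al. (2014) and Meir and Parkes (2015), they view each locus as running a no-regret learning algorithm. Their Theorem 6, on the advantage of sex in finite populations, assumes that sex *beats the market*: it must achieve a higher growth rate than a uniformly random genotype does on average. In Example 1 of their Section 6.4 they argue that this is automatic on a generic fixed landscape. How much can really be guaranteed?

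There are reasons for optimism. If the loci are kept in linkage equilibrium, mean fitness never decreases (see Mehta, Panageas and Piliouras (2015) and Novak and Barton (2017)). The dynamics are close to this ideal when the number of loci is fixed and selection is sufficiently weak (Nagylaki, Hofbauer and Brunovský (1999)).

Two kinds of failure are also known. Recombination can trap a population on an inferior peak (Crow and Kimura (1965); see also Livnat et al. (2008)). It can also make mean fitness decrease (Moran (1964)) or cycle (Hastings (1981)) in diploids. Closest to the present work, Weissman (2026) finds stable polymorphism, cycles and chaos under constant haploid selection at a few linked loci in continuous time, and reports an independent discrete-time example of Shen and Feldman. These examples show that mean fitness need not rise. Our question is how far it can fall as the number of loci grows, starting from the unbiased, uniform population.

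We show that it can fall essentially all the way. Let each good allele multiply viability by $b$, and allow epistasis worth at most $200$ good alleles in total, however long the genome. If $b>2$, the population stays near the top on time average (Theorem 1). For every $1<b\le2$ and all large $\ell$, there is such a landscape, fixed in time, on which the uniform population ends by losing every good allele (Theorem 2). At $b=2$ no fixed landscape can produce a larger loss, apart from a constant factor (Corollary 1). Sufficiently large finite populations share this fate (Theorem 3). These are worst-case results, and we make no claim about typical landscapes.

A useful picture is the impossible staircase of Penrose. Three polymorphic loci allow a circuit of substitutions, each favoured by selection, that returns all relative viabilities to their starting values while lowering their common level. Every step goes up, and every circuit ends one floor down.

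## 2. PRELIMINARIES

### 2.1. Genotypes and Populations

We use the model of EHS with two alleles per locus. The genotype space is $\Gamma=\{0,1\}^\ell$. Write $|g|$ for the number of ones (*good* alleles) in $g$, $d$ for Hamming distance, and $\mathbf 0,\mathbf 1$ for the constant strings. A *landscape* assigns a viability $v_g>0$ to each genotype.

Let $p^t$ be the distribution of adults at time $t=0,1,\dots$. A zygote has two independent parents drawn from $p^t$. It takes each locus from either parent, independently and with probability $1/2$. If $\tilde p^t$ is the distribution of zygotes, then

$$p^{t+1}(g)=\frac{v_g\,\tilde p^t(g)}{\bar v^t},\qquad \bar v^t=\sum_g v_g\,\tilde p^t(g).\tag{1}$$

We write $p'$ for the successor of $p$, and $v^t$ if the landscape changes with time. Full support is preserved by (1), and rescaling $v$ does not affect frequencies.

Each mating produces $2\zeta$ zygotes, where $\zeta$ is a positive integer. On a fixed landscape, the logarithmic growth rates of a clone and of the sexual population are

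$$\Psi_g=\ln(\zeta v_g),\qquad \Psi_S=\liminf_{T\to\infty}\frac1T\sum_{t<T}\ln(\zeta\bar v^t).$$

**Definition 1.** Let $b>1$ and $A\ge0$. A landscape is *$(b,A)$-regular* if, after rescaling,

$$b^{|g|}\le v_g\le b^{|g|+A}\quad\text{for all }g.\tag{2}$$

◆

### 2.2. Three Elementary Estimates

The first estimate limits how far the population can trail a clone. All proofs are in the Appendix.

**Lemma 1.** *For any sequence of landscapes and any $g$ with $p^0(g)>0$,*

$$\sum_{t<T}\ln\frac{v^t_g}{\bar v^t}\le \ln 2\sum_{t<T}\mathbb E_{p^t}\,d(g,\cdot)-\ln p^0(g).$$

The second is a form of the familiar fact that an unconditionally inferior allele is lost.

**Lemma 2.** *Let $p$ have full support. Fix an allele, and let $\mathrm{odds}(p)$ be its largest conditional odds given the genotype at all other loci. If on every background this allele has at most $\lambda$ times the viability of its rival, then $\mathrm{odds}(p')\le\lambda\,\mathrm{odds}(p)$.*

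The third is a multilocus form of the recombination barrier of Crow and Kimura (1965). Fix a set of loci, and call the restriction of a genotype to that set its *pattern*.

**Lemma 3.** *Let $Q$ consist of a pattern $e_0$ and possibly one pattern at distance $1$ from it. Suppose that*

$$2^{1-d(e,e_0)}v_g<v_{g_0}$$

*whenever $g$ has a pattern $e\notin Q$ and $g_0$ has pattern $e_0$. Then there are $\Lambda\ge1$, $\rho<1$ and $\delta>0$ such that*

$$\Phi(p)=\sum_{e\notin Q}\Lambda^{d(e,e_0)}p(e)$$

*satisfies $\Phi(p')\le\rho\Phi(p)$ whenever $p(e_0)\ge1-\delta$. The same constants serve for all landscapes sufficiently close to $v$.*

## 3. INFINITE SEXUALLY REPRODUCING POPULATIONS

### 3.1. Above the Threshold

When a good allele more than doubles viability, bounded epistasis does bounded damage, even in a changing environment.

**Theorem 1.** *Let $b>2$, let every $v^t$ be $(b,A)$-regular, and suppose $p^0(\mathbf 1)>0$. Let $D^t=\mathbb E_{p^t}(\ell-|g|)$. Then*

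$$\limsup_{T\to\infty}\frac1T\sum_{t<T}D^t\le\frac{A\ln b}{\ln(b/2)},\qquad
\limsup_{T\to\infty}\frac1T\sum_{t<T}\ln\frac{\max_g v^t_g}{\bar v^t}\le\frac{A(\ln b)^2}{\ln(b/2)}.$$

### 3.2. At and Below the Threshold

The following is our main result.

**Theorem 2.** *For every $1<b\le2$ and every $\ell\ge\ell_0(b)$, there is a fixed $(b,200)$-regular landscape on which the population started from the uniform distribution satisfies*

$$\max_t\,\mathbb E_{p^t}|g|>\ell-200\qquad\text{and}\qquad\lim_{t\to\infty}p^t(\mathbf 0)=1.$$

*The same holds for all sufficiently close landscapes and initial distributions.*

In the scale of (2), mean viability starts at $((1+b)/2)^\ell$ or more and ends at $b^{200}$ or less. Changing one locus changes viability by a factor of at most $b^{201}$, so selection at each locus can be arbitrarily weak. The constant $200$ cannot be replaced by any $A<1$, since Lemma 2 would then force convergence to $\mathbf 1$.

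**Corollary 1.** *Let $\mathbb E_g$ denote the uniform average over genotypes. On any fixed landscape, a population with full support satisfies*

$$\max_g\Psi_g-\Psi_S\le\ell\ln2,\qquad \mathbb E_g\Psi_g-\Psi_S\le\tfrac\ell2\ln2.$$

*The population of Theorem 2 satisfies*

$$\max_g\Psi_g-\Psi_S\ge(\ell-200)\ln b,\qquad \mathbb E_g\Psi_g-\Psi_S\ge\left(\tfrac\ell2-200\right)\ln b,$$

*and at most $(\ell+1)^{200}$ of its $2^\ell$ genotypes have $\Psi_g\le\Psi_S$.*

Example 1 of EHS assumes that the alleles at each locus have unequal mean viabilities in the uniform population. This excludes finitely many hyperplanes of landscapes, whereas Theorem 2 provides an open set. The conclusion of that example therefore fails in general. Beating the market has to remain a separate hypothesis, even on fixed and nearly multiplicative landscapes.

## 4. THE DESCENDING STAIRCASE

### 4.1. Hidden Loci

Set aside three *hidden* loci, with state $y\in\{0,1\}^3$, and call the rest of the genotype its *type*. The *class* $c(y)$ is the pair consisting of $y$ and its complement. There are four classes, and $u$ denotes the uniform distribution on them.

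A population is *balanced* if it is invariant under complementing $y$. Balance is preserved when viability depends only on type and class.

**Lemma 4.** *In a balanced population, given the types and the classes $c,c'$ of the parents, the class of a zygote is independent of its type. Its law is the mixture of $c$, $c'$ and $u$ with weights $\frac14,\frac14,\frac12$.*

The *profile* of a type is the vector $V$ of its four viabilities. Products and quotients of vectors are taken coordinatewise. Selection within a type acts on class distributions by $S_V(r)=Vr/\langle V,r\rangle$.

Suppose that $V\in[0.9,1.1]^4$ after rescaling. The derivative of $S_V$ in a direction $\Delta$ with zero sum is

$$\frac{V\Delta-S_V(r)\langle V,\Delta\rangle}{\langle V,r\rangle},$$

so $S_V$ has Lipschitz constant at most $(1.1+0.1)/0.9=4/3$ in the $1$-norm. A balanced population of one type therefore follows the $2/3$-contraction $r\mapsto S_V((r+u)/2)$. Let $r^V$ be its fixed point and $W(V)$ the mean viability there. With $w=V/W(V)$, the fixed point equation reads

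$$r^V_c=\frac{w_c}{4(2-w_c)},\qquad\sum_c\frac1{2-w_c}=4.\tag{3}$$

The second equation shows that $W$ is smooth.

**Definition 2.** Let $V,V'$ lie in $[0.9,1.1]^4$ after a common rescaling. Put $w=V/W(V)$, $w'=V'/W(V)$ and

$$I(V',V)=\frac14\sum_c\frac{w'_c-w_c}{(4-w'_c)(2-w_c)}.\tag{4}$$

We say that $V'$ *displaces* $V$ if $I(V',V)>0>I(V,V')$ and the following holds. Whenever a balanced population consists of two types differing at one locus, with profiles $V$ and $V'$, and the second is present, its frequency tends to $1$ and its class distribution tends to $r^{V'}$. ◆

The next statement is an instance of the principle that invasion implies substitution (see Geritz (2005)). We prove it directly.

**Proposition 1.** *For every $\kappa>0$ there is $\varepsilon_0>0$ with the following property. If $V,V'\in[0.9,1.1]^4$ satisfy $\|V'-V\|_\infty\le\varepsilon$ and $I(V',V)\ge\kappa\varepsilon$ for some $0<\varepsilon\le\varepsilon_0$, then $V'$ displaces $V$.*

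### 4.2. The Staircase

By (3), equilibrium mean viability responds to a small change in $w_c$ with weight proportional to $1/(2-w_c)^2$. By (4), an allele causing the change is rewarded with weight proportional to $1/((4-w_c)(2-w_c))$. The allele and the population thus price the four classes differently, and the discrepancy can be accumulated around a loop.

**Proposition 2.** *Let $1<b\le2$. For every sufficiently large integer $M$ there are profiles $U_0,U_1,\dots$ such that:*

1. *$U_{j+1}$ displaces $U_j$ for all $j$;*
2. *$b^{-1/8}\le b^{j/M}U_j(c)\le b^{1/8}$ for all $j$ and $c$;*
3. *if $M$ divides $j$, then $U_j$ is the constant $b^{-j/M}$ and, for $j>0$, $U_{j-1}$ is a smaller constant.*

### 4.3. The Path

The profiles must be laid along a path of types. The path has to lose one good allele every $M$ steps, and stay far enough from its own past that earlier, fitter types cannot return. The idea is related to the long paths of Horn, Goldberg and Deb (1994), along which fitness increases, and to the circuit codes of Singleton (1966).

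**Proposition 3.** *For $M\ge21$ and all sufficiently large $n$, there is a path $x^0=\mathbf 1,x^1,\dots,x^L$ along the edges of $\{0,1\}^n$ such that $M$ divides $L$, $|x^L|\le10$, and*

$$d(x^j,x^k)\ge\min\left\{|j-k|,\ \frac{|j-k|}M+2\right\}\quad\text{for all }j,k,$$

$$\frac18\le n-|x^j|-\frac jM\le31\quad\text{for }1\le j\le L.$$

### 4.4. The Landscape

Fix $b\in(1,2]$, a staircase with $M\ge21$, and a path. Put $K=120$ and $\ell=K+1+n+3$. A type is a triple

$$a=(\alpha,\beta,x)\in\{0,1\}^K\times\{0,1\}\times\{0,1\}^n.$$

The loci $\alpha$ and $\beta$ form a timer, which delays the descent until the population has assembled at $x=\mathbf 1$. The *path types* are $a^j=(\mathbf 0,0,x^j)$. For small $\varepsilon,s\ge0$, with $1-\varepsilon\ge1/b$ and $(1-s)^K\ge1/b$, define

$$B(a)=(1-\varepsilon)(1-s)^{|\alpha|}\,b^{\beta-1+|x|-n},\qquad
v(a,y)=\begin{cases}U_j(c(y))&\text{if }a=a^j,\\ B(a)&\text{otherwise.}\end{cases}\tag{5}$$

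**Lemma 5.** *If $\varepsilon>0$, then for all $j$ and $c$,*

$$bB(a^j)<U_j(c)\le b^{32+|x^j|-n}\le b^{34}B(a^j).\tag{6}$$

*Moreover, every type $a$ other than $a^j$ and its neighbours on the path satisfies*

$$2^{1-d(a,a^j)}\max_y v(a,y)<\min_cU_j(c).\tag{7}$$

Thus $v$ is obtained from the multiplicative landscape $B$ solely by making some genotypes fitter.

Let $P_j$ be the balanced equilibrium consisting of type $a^j$ alone. For fixed $\varepsilon$, let $p^t_s$ be the orbit of the uniform distribution under (5).

**Definition 3.** A state is *approached* if it is the limit of $p^{t_i}_{s_i}$ for some times $t_i$ and some positive $s_i\to0$. ◆

Approached states are balanced. They form a closed set which, by continuity, is forward invariant under the dynamics with $s=0$.

**Proposition 4.** *If $\varepsilon>0$ is sufficiently small, then $P_0$ is approached.*

**Proposition 5.** *If $\varepsilon>0$, $j<L$ and $P_j$ is approached, then so is $P_{j+1}$.*

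A final small perturbation, which fixes the hidden loci, then yields Theorem 2.

## 5. THE FINITE POPULATION MODEL

### 5.1. Finite Sexually Reproducing Populations

Start with $N$ founders whose genotypes are independent and uniform. In each generation the adults are paired uniformly at random, with one left out if their number is odd. Each pair produces $2\zeta$ zygotes independently, and each zygote survives independently with probability $v_g$.

**Theorem 3.** *Fix the landscape constructed for Theorem 2, scaled so that $v\le1$, and put $\lambda=\zeta v_{\mathbf 0}$. With probability tending to $1$ as $N\to\infty$:*

1. *if $\lambda>1$, the frequency of $\mathbf 0$ tends to $1$ and the logarithmic growth rate is $\ln\lambda$;*
2. *if $\lambda<1$, the population dies out.*

For large $\ell$ we can choose $\zeta$ so that $1/2\le\lambda<1$. Every genotype with $|g|>200+\log_b2$ then has $\zeta v_g>1$ and founds a supercritical clone. This covers all but polynomially many genotypes. The same founders would therefore survive with probability tending to $1$ by reproducing asexually, with the same $\zeta$ zygotes per head.

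Appending neutral loci does not change the process at the original loci. If regularity is not required of the enlarged landscape, the comparison thus also holds when $N$ is negligible relative to $|\Gamma|$, which is the regime considered by EHS.

### 5.2. Conclusion

On nearly multiplicative landscapes, sex has a growth guarantee independent of genome length exactly when a good allele more than doubles viability. Otherwise a sequence of substitutions, each of them favoured by selection, can exhaust all the good alleles in the genome.

The examples are delicate. We give no useful bounds on $\ell_0(b)$, on the duration of the descent, on the size of the neighbourhood in Theorem 2, or on the population size needed in Theorem 3. In particular, we do not claim that the hidden polymorphism is stable against unbalanced perturbations. Our results persist under perturbation because it is needed for only a finite time.

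## 6. POSSIBLE DIRECTIONS FOR FURTHER RESEARCH

1. Determine the infimum of the constants that can replace $200$ in Theorem 2. It is at least $1$.
2. Decide whether a comparable descent can occur with population size and time polynomial in $\ell$.
3. Decide whether it can occur from every initial distribution with full support.
4. Find the corresponding threshold for linked loci and for diploids.

## 7. APPENDIX

### 7.1. Proofs of the General Estimates

**Proof of Lemma 1.** Parents $g$ and $h$ produce $g$ with probability $2^{-d(g,h)}$. By Jensen's inequality,

$$\tilde p^t(g)\ge p^t(g)\,2^{-\mathbb E_{p^t}d(g,\cdot)}.$$

Substitute in (1), take logarithms, sum over $t<T$, and use $p^T(g)\le1$. ∎

**Proof of Lemma 2.** Condition on the backgrounds of a zygote and of both its parents. Each parent carries the allele with odds at most $\mathrm{odds}(p)$, and hence so does the zygote. This bound survives averaging over the parents' backgrounds. Selection multiplies the odds on each background by at most $\lambda$. ∎

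**Proof of Lemma 3.** Let $v_{\min}$ be the least viability within pattern $e_0$. Choose $\theta<1$ so that the left side of each assumed inequality is less than $\theta v_{\min}$. Matings within $Q$ produce only patterns in $Q$.

Let $e\notin Q$ be at distance $k$ from $e_0$. Matings of $e$ with $e_0$ have frequency at most $2p(e)$. They produce $e$ with probability $2^{-k}$, and otherwise produce a pattern closer to $e_0$. Their contribution to $\bar v\,\Phi(p')$ is therefore at most

$$p(e)\Lambda^k\big(\theta v_{\min}+O(1/\Lambda)\big).$$

The remaining matings have total frequency at most $2\delta\sum_{e\notin Q}p(e)$, so they contribute $O_\Lambda(\delta)\Phi(p)$. Finally, $\bar v\ge(1-\delta)^2v_{\min}$. Choose $\Lambda$ large and then $\delta$ small. All these estimates are locally uniform in $v$. ∎

**Proof of Theorem 1.** Rescale so that $b^{|g|-\ell}\le v^t_g\le b^{|g|-\ell+A}$. Lemma 1 with $g=\mathbf 1$ gives

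$$\sum_{t<T}\ln\bar v^t\ge\ln p^0(\mathbf 1)-\ln2\sum_{t<T}D^t.$$

By (1), $\mathbb E_{p^{t+1}}(1/v^t)=1/\bar v^t$. Jensen's inequality then gives

$$\ln\bar v^t\le\mathbb E_{p^{t+1}}\ln v^t\le(A-D^{t+1})\ln b.$$

Together these imply $\ln(b/2)\sum_{t<T}D^t\le TA\ln b+O(1)$, which is the first claim. For the second, substitute this bound in the first display and use $\max_gv^t_g\le b^A$. ∎

### 7.2. Proofs for the Staircase and the Path

**Proof of Lemma 4.** Condition on which parent supplies at least two hidden loci. With probability $1/4$ it supplies all three. Otherwise the other parent supplies one uniformly chosen locus, and by balance that allele is an independent fair bit.

The zygote thus has the majority parent's class with probability $5/8$, and each other class with probability $1/8$. This is the equal mixture of that parent's class and $u$. Average over the two parents. Segregation at the other loci is independent of these choices. ∎

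**Proof of Proposition 1.** For a vector $q\ge0$, write $|q|$ for the sum of its entries. If $w'$ is a profile with entries below $4$ and $h=1/(4-w')$, then $hw'/4=h-1/4$. Hence, for every vector $m$,

$$\big\langle h,\ w'(\tfrac14q+|q|m)\big\rangle=\langle h,q\rangle+|q|\big(\langle hw',m\rangle-\tfrac14\big).\tag{8}$$

By (3), the vector $m^V=\frac14r^V+\frac12u$ equals $(4-w)/(16(2-w))$, and $\langle w/(4-w),m^V\rangle=1/4$. For $w'=V'/W(V)$, subtraction gives

$$\langle hw',m^V\rangle-\tfrac14=I(V',V).\tag{9}$$

Rescale so that $W(V)=1$, and write $V_0=V$ and $V_1=V'$. Suppose that both types are present; otherwise convergence follows from Section 4.1. Let $q_i$ be the vector of class frequencies of type $i$, and let $r_i=q_i/|q_i|$. By Lemma 4,

$$\bar v\,q_i'=V_i\big(\tfrac14q_i+|q_i|m\big),\qquad m=\tfrac14(q_0+q_1)+\tfrac12u.$$

Thus $r_i'=S_{V_i}(\frac14r_i+m)$. Since $q_0+q_1$ is a convex combination of $r_0$ and $r_1$, the error $E=\max_i\|r_i-r^V\|_1$ obeys $E'\le\frac23E+O(\varepsilon)$. From some time on, therefore, $E=O(\varepsilon)$. All implied constants in this proof are absolute.

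Put $h_i=1/(4-V_i)$, $H_i=\langle h_i,q_i\rangle$ and $\gamma_i=\langle h_iV_i,m\rangle-\frac14$. By (8),

$$\bar v\,\frac{H_i'}{H_i}=1+\frac{\gamma_i}{\langle h_i,r_i\rangle}.$$

Once $E=O(\varepsilon)$, equation (9) gives $\gamma_0=O(\varepsilon)$ and $\gamma_1-\gamma_0=I(V',V)+O(\varepsilon^2)$. Both denominators equal $\langle h_0,r^V\rangle+O(\varepsilon)$. Consequently

$$\bar v\left(\frac{H_1'}{H_1}-\frac{H_0'}{H_0}\right)=\frac{I(V',V)}{\langle h_0,r^V\rangle}+O(\varepsilon^2).$$

For small $\varepsilon_0$ this is bounded below by a positive number independent of time. Hence $H_1/H_0\to\infty$ and $|q_0|\to0$. Now $r_1'=S_{V'}((r_1+u)/2)+o(1)$, so $r_1\to r^{V'}$.

Finally, $I$ is smooth and vanishes on the diagonal. Therefore $I(V,V')=-I(V',V)+O(\varepsilon^2)<0$. ∎

**Proof of Proposition 2.** Parametrise the profiles $w$ near the constant $1$ that have $W(w)=1$ by

$$\eta_c=\frac{4-w_c}{2-w_c}.$$

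By (3), they correspond to a neighbourhood of $(3,3,3,3)$ in the hyperplane $\sum_c\eta_c=12$. Put $F=\sum_c1/\eta_c$ and $G=\sum_c\ln\eta_c$. Using (3),

$$\sum_c\frac{w_c}{(4-w_c)(2-w_c)}=\sum_c\left(\frac1{2-w_c}-1+\frac1{\eta_c}\right)=F,\qquad
\sum_c\frac{dw_c}{(4-w_c)(2-w_c)}=\frac{dG}2.$$

Along a smooth curve $V(\tau)=e^{\phi(\tau)}w(\tau)$, equation (4) therefore gives

$$4I\big(V(\tau+\varepsilon),V(\tau)\big)=\varepsilon\big(F\dot\phi+\tfrac12\dot G\big)+O(\varepsilon^2).\tag{10}$$

Consider the one-form $\omega=dG/(2F)$ on the hyperplane. Its exterior derivative is $-dF\wedge dG/(2F^2)$. This is nonzero wherever $\eta$ has at least three distinct coordinates, because the vectors $(1)_c$, $(1/\eta_c)_c$ and $(1/\eta_c^2)_c$ are then linearly independent.

Such points lie arbitrarily close to $(3,3,3,3)$. Travel to one of them, go around a suitable small circle, and return by the same route. By Stokes' theorem, this gives an arbitrarily short loop based at $(3,3,3,3)$ with $J=\oint\omega>0$.

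Parametrise the loop smoothly with period $1$, so that it rests at its base point near integer times. Let $\Omega(\tau)$ be the integral of $\omega$ up to time $\tau$. The function $\Omega(\tau)-J\tau$ is periodic, and is uniformly small if the loop is short. Fix a loop so short that

$$e^{J\tau-\Omega(\tau)}w(\tau)\in[b^{-1/8},b^{1/8}]^4\subset(0.9,1.1)^4\quad\text{for all }\tau.$$

Choose an integer $R>(\ln b)/J$, and set

$$\phi(\tau)=\left(J-\frac{\ln b}R\right)\tau-\Omega(\tau),\qquad U_j=V(jR/M).$$

Claim 2 follows from the choice of loop. Next,

$$F\dot\phi+\tfrac12\dot G=F\left(J-\frac{\ln b}R\right),$$

which is bounded away from zero. By (10) and periodicity, $I(U_{j+1},U_j)$ is at least a positive constant times $1/M$, while $b^{j/M}\|U_{j+1}-U_j\|_\infty=O(1/M)$, uniformly in $j$. Proposition 1 gives claim 1 for large $M$.

Near integer times $w$ is the constant $1$ and $\phi$ is strictly increasing. At an integer time $\tau$ we have $\phi(\tau)=-(\tau/R)\ln b$. This gives claim 3. ∎

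**Proof of Proposition 3.** *Step 1: a register.* Let $\nu=\lceil\sqrt{Mn}\rceil$. Take $2\nu$ bits, one for each row and each column of a $\nu\times\nu$ grid. Starting with no bit marked, mark the first row and then the first column. Visit all the cells in a snake order, moving to each new cell by marking its new row or column and then unmarking the old one. The marked set never repeats and has size at most $3$.

Replace each bit by three copies, flipped in succession. The resulting walk $z^0,z^1,\dots$ uses $6\nu$ bits, has at least $Mn$ steps, and stays within distance $9$ of $z^0$. It satisfies

$$d(z^i,z^k)\ge\min\{|i-k|,3\}.$$

Indeed, between points on the same or consecutive edges of the original walk, all flips are at distinct bits. Any other two edges are disjoint. Two disjoint edges of a cube disagree at a coordinate that is constant on each of them, and that coordinate has been tripled.

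*Step 2: a leg.* Take a set $X$ of loci currently equal to $1$, and a disjoint register of $6\nu$ loci. A *leg* has $M|X|$ steps. Steps $1,M+1,2M+1,\dots$ turn successive loci of $X$ to $0$. The other steps flip the register according to Step 1.

Any $D$ consecutive steps contain at least $D/M-1$ flips in $X$. If they contain at most three register steps, they cover distance $D$. Otherwise they cover distance at least $D/M+2$. So the distance bound holds within a leg.

*Step 3: the whole path.* Suppose $6\nu+21\le n/2$, and perform three stages.

* Run a leg with $|X|=\lfloor n/2\rfloor$.
* Turn $21$ previously untouched loci to $0$.
* Run a second leg, taking for $X$ all the loci now equal to $1$, and placing the register inside the first leg's $X$.

Neither leg touches the $21$ middle loci. Each middle step adds $1$ to the distance, so the distance bound holds within the union of the middle stage and either leg.

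Let $o_j=n-|x^j|-j/M$. In the first leg $o_j\le10$, with $o_1=1-1/M$ and $o_j\ge1$ for $j\ge2$. At its end $o_j\in[1,9]$. In the middle stage $o_j$ increases to a value in $[21,30]$. In the second leg it therefore stays in $[12,31]$. For $j$ in the first leg and $k$ in the second,

$$d(x^j,x^k)\ge|x^j|-|x^k|=\frac{k-j}M+o_k-o_j\ge\frac{k-j}M+2.$$

Stop at the last index divisible by $M$. At most nine register loci and one other locus then equal $1$. ∎

**Proof of Lemma 5.** Propositions 2 and 3 give

$$b^{|x^j|-n}\le U_j(c)\le b^{32+|x^j|-n},$$

where for $j=0$ we use $U_0=1$. This implies (6).

Let $k=d(a,a^j)\ge1$. If $a$ is not a path type, then

$$2^{1-k}B(a)\le2^{1-k}b^kB(a^j)\le bB(a^j),$$

because $b\le2$. Now apply (6).

If $a=a^i$ with $D=|i-j|\ge2$, then $\max U_i/\min U_j\le2^{D/M+1/4}$. The exponent is less than both $D-1$ and $D/M+1$, and hence less than $k-1$. ∎

### 7.3. Proofs of the Descent

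**Proof of Proposition 4.** *Step 1: for $s=0$, the frequency of $\{\beta=1,\ x=\mathbf 1\}$ tends to $1$.*

Write $z=(\beta,x,y)$. By (6), viability is proportional to $b^{\beta+|x|}$, except for an extra factor in $[1,b^{34}]$ when $\alpha=\mathbf 0$ and $\beta=0$. We show that $\alpha=\mathbf 0$ stays rare on every background $z$.

Call a law on $\{0,1\}^K$ *$\delta$-flat* if its marginal on every set $S$ of loci is within total variation distance $|S|\delta$ of uniform. Put

$$\xi=4(9/16)^K,\qquad\chi=4(b^{34}-1)\xi,\qquad\delta_t=\frac\chi2\sum_{0\le i<t}b^{-i/2},\qquad\delta^*=\delta_\infty+\chi.$$

We have $(b^{34}-1)/(\sqrt b-1)\le2^{34}/(\sqrt2-1)$. It follows that both $\delta^*$ and $\chi/(\sqrt b-1)$ are at most $2^{38}\xi$. Since $120\cdot2^{40}<(4/3)^{120}$,

$$K\delta^*\le(3/4)^K,\qquad1+\chi\le\sqrt b.\tag{11}$$

We prove two statements about the adults at time $t$ by induction.

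* (a) At $\beta$ and at each locus of $x$, the odds of allele $0$ given the rest of $z$ are at most $b^{-t/2}$.
* (b) Given $z$, the law of $\alpha$ is $\delta_t$-flat if $\beta=1$, and $(\delta_t+\chi)$-flat if $\beta=0$.

Both hold at $t=0$. Suppose that they hold at $t$. Condition on a zygote's $z$, on which parent supplied its $\beta$, and on both parents' $(x,y)$. By (a), the other parent has $\beta=0$ with probability at most $\gamma=\min\{1/2,b^{-t/2}\}$. Given that parent's $\beta$ as well, the parents' $\alpha$'s are independent and have the laws described in (b).

Independent $\delta$-flat and $\delta'$-flat parents have $(\delta+\delta')/2$-flat offspring. This is because total variation is subadditive over products, and each parent supplies half of $S$ on average. Hence the zygote's $\alpha$, given its $z$, is

* $(\delta_t+\gamma\chi/2)$-flat if $\beta=1$;
* $(\delta_t+3\chi/4)$-flat if $\beta=0$.

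Let $S$ now be the random set of $\alpha$-loci supplied by the first parent. By (b) and (11),

$$\tilde p^t(\alpha=\mathbf 0\mid z)\le\mathbb E_S\Big[\big(2^{-|S|}+K\delta^*\big)\big(2^{|S|-K}+K\delta^*\big)\Big]\le\big((3/4)^K+K\delta^*\big)^2\le\xi.$$

Selection leaves the conditional law of $\alpha$ unchanged if $\beta=1$. If $\beta=0$, it moves that law by at most $(b^{34}-1)\xi=\chi/4$ in total variation. This proves (b) at $t+1$.

The marginal law of $z$ follows (1), with effective viabilities proportional to $b^{\beta+|x|}$ up to a factor in $[1,1+\chi/4]\subset[1,\sqrt b]$. Lemma 2 proves (a) at $t+1$. Statement (a) completes Step 1.

*Step 2: for $s>0$, the timer runs out.*

Apply Lemma 3 to the landscape with $\varepsilon=s=0$, using the patterns $(\beta,x)$, with $e_0=(1,\mathbf 1)$ and $Q=\{(1,\mathbf 1),(0,\mathbf 1)\}$. Genotypes with pattern $e_0$ have viability $1$. Outside $Q$, a path type has viability below $2$ and pattern at distance at least $2$ from $e_0$, while every other type has viability at most $1/b$. So the lemma applies, and supplies $\Phi$ and a constant $\delta\le1/2$.

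Fix $\varepsilon>0$ so small that the conclusion of the lemma holds for all small $s$, and that

$$\frac{2K\varepsilon b}{b-1}<\delta.\tag{12}$$

By Step 1 and continuity, there are positive $s_i\to0$ and times $t_i$ with $p^{t_i}_{s_i}(e_0)\to1$. Let $T_i$ be the first later time at which the frequency of $e_0$ is below $1-\delta$.

Suppose that $T_i$ were infinite for some large $i$. Then $\Phi$ would tend to zero along that orbit. By (5) and (6), allele $1$ at any $\alpha$-locus has relative viability at most $1-s_i$ on every background, so it disappears by Lemma 2. Asymptotically only two types remain: $a^0$, with viability $1$, and $(\mathbf 0,1,\mathbf 1)$, with viability $1-\varepsilon$. They differ at one locus, so

$$\tilde p^t(a^0)\ge(1-o(1))\,p^t(a^0),\qquad\bar v^t\le1-\varepsilon/2+o(1).$$

The positive frequency of $a^0$ would then grow without bound. Hence $T_i$ is finite.

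*Step 3: the population arrives at $P_0$.*

Pass to a subsequence along which the states at times $T_i-1$ and $T_i$ converge, to $P^-$ and $P$ respectively. Then $P$ is approached, and it is the successor of $P^-$ for $s=0$. Since $\Phi$ does not increase between $t_i$ and $T_i$, both limits are supported on $x=\mathbf 1$. Moreover,

$$P^-(\beta=0)\le\delta\le P(\beta=0).$$

Zygotes with $\beta=1$ have viability $1-\varepsilon$. The frequency of $\beta=0$ has not fallen, so the zygotes with $\beta=0$ have mean viability at least $1-\varepsilon$. In particular $\bar v\ge1-\varepsilon$.

Among the zygotes with $\beta=0$, those with $\alpha=\mathbf 0$ have viability $1$ and the rest have viability at most $1/b$. The rest therefore make up a fraction at most $\varepsilon b/(b-1)$. That fraction is also at least $P^-(\alpha\ne\mathbf 0)/2$, as one sees by considering the parent that did not supply $\beta$. Hence $\mathbb E_{P^-}|\alpha|<\delta$ by (12).

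Every zygote with $\alpha\ne\mathbf 0$ has viability at most $1-\varepsilon\le\bar v$, so also $\mathbb E_P|\alpha|<\delta$. Since $d(a,a^0)=|\alpha|+\beta$ when $x=\mathbf 1$, the quantity

$$Z(p)=1-\mathbb E_p\,d(a,a^0)$$

is positive at $P$.

Follow the orbit of $P$ with $s=0$. On $x=\mathbf 1$, type $a^0$ has viability $1$ and all other types have viability at most $1-\varepsilon$. Those other types contribute non-positive terms to $Z$, and recombination preserves $Z$. Therefore

$$\bar v\,Z(p')=\sum_{a,y}\big(1-d(a,a^0)\big)\,v(a,y)\,\tilde p(a,y)\ge Z(p).$$

Since $Z\le1$ and $\bar v\le1$, this forces $\bar v\to1$. Thus the frequency of $a^0$ tends to $1$, and its class distribution tends to $u$ by the contraction in Section 4.1. The orbit of $P$ converges to $P_0$, which is therefore approached. ∎

**Proof of Proposition 5.** Consider balanced states near $P_j$, and let $r$ be the class distribution within type $a^j$. Let $q$ be the vector of class frequencies of a path neighbour $a^k$, where $k=j\pm1$. By Lemma 4, its matings with $a^j$ produce zygotes of type $a^k$ with class frequencies

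$$p(a^j)\Big(\tfrac14q+|q|\big(\tfrac14r+\tfrac12u\big)\Big).$$

Put $h_k=1/(4-U_k/W(U_j))$ and $H_k=\langle h_k,q\rangle$. By (8) and (9), these matings contribute

$$H_k+|q|\big(I(U_k,U_j)+o(1)\big)$$

to $H_k'$. The error tends to zero as the state tends to $P_j$, uniformly for small $s$. This has two consequences.

First, $I(U_{j+1},U_j)>0$. So near $P_j$ the quantity $H_{j+1}$ is multiplied in each generation by at least a fixed factor greater than $1$.

Second, the proof of Lemma 3 applies with types as patterns, $e_0=a^j$ and $Q=\{a^j,a^{j+1}\}$. By (7), its hypothesis holds for every type outside $Q$, except possibly $a^{j-1}$ when $j>0$. For that type, use the term $\Lambda H_{j-1}$ in $\Phi$. Its matings with $a^j$ produce only these two types. Because $I(U_{j-1},U_j)<0$, they multiply this term by at most a fixed factor less than $1$. The other estimates in that proof are unchanged.

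Both consequences hold, for small $\delta$ and all small $s$, on the set of balanced states

$$\mathcal N=\big\{p:\ p(a^j)\ge1-\delta,\ \ \|r-r^{U_j}\|_1\le\sqrt\delta\big\}.$$

For $p\in\mathcal N$, the contraction in Section 4.1 gives

$$\|r'-r^{U_j}\|_1\le\tfrac23\sqrt\delta+O(\delta)\le\sqrt\delta.$$

An orbit can thus leave $\mathcal N$ only by violating $p(a^j)\ge1-\delta$.

Take states $p^{t_i}_{s_i}\to P_j$. They have full support, so $H_{j+1}>0$, and their orbits must leave $\mathcal N$. At the exit, $\Phi$ is at most its value at time $t_i$, which tends to zero. A limit of exit states is therefore supported on $\{a^j,a^{j+1}\}$ and gives mass at least $\delta$ to $a^{j+1}$. This limit is approached. Its orbit converges to $P_{j+1}$, since $U_{j+1}$ displaces $U_j$. ∎

**Proof of Theorem 2.** Fix $\varepsilon$ as in Proposition 4. By Propositions 4 and 5, $P_L$ is approached. Multiply the viability of the single genotype $g^*=(a^L,000)$ by $1+\sigma$, where $\sigma>0$ is small.

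*Convergence.* The profile $U_L$ is constant, and $U_{L-1}$ is a smaller constant. Together with (7), this shows that Lemma 3 applies with types as patterns and $Q=\{a^L\}$. It does so uniformly for small $s$ and $\sigma$, and without any assumption of balance.

Given a small $\delta'>0$, choose $s$ and then $\sigma$ so small that the orbit of the uniform distribution passes within $\delta'$ of $P_L$. Restart time there. By Lemma 3, the frequency $f_t$ of zygotes whose type is not $a^L$ is $O(\delta'\rho^t)$.

Work in units in which $U_L=1$, and let $q^t$ be the frequency of allele $1$ at one of the hidden loci. Then

$$\bar v^t=1+\sigma\tilde p^t(g^*)+O(f_t),\qquad q^{t+1}=\frac{q^t+O(f_t)}{\bar v^t},\tag{13}$$

with constants independent of $\delta'$, $s$ and $\sigma$. Hence $q^{t+1}\le q^t+O(f_t)$, and so $q^t\le1/2+O(\delta')$ at all times.

For small $\delta'$, the adults of type $a^L$ with allele $0$ at any given hidden locus thus always have frequency at least $1/4$. Two rounds of mating combine three such alleles with probability bounded below, since viabilities are fixed and positive. So $\tilde p^t(g^*)$ is bounded away from zero for large $t$. By (13), $q^t\to0$ at each hidden locus, and therefore $p^t(g^*)\to1$.

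*Regularity.* By (5) and (6), if $1+\sigma\le b$ then

$$-3\le\log_bv_g-(|x|-n)\le33.$$

Also $0\le|g|-|x|\le124$. The genotype $g^*$ has at most ten ones. Exchange the names of the alleles at those loci, so that $g^*=\mathbf 0$. This preserves the uniform distribution and changes each $|g|$ by at most $10$.

Now $\log_bv_g-|g|$ ranges over an interval of length at most $36+124+20=180$. Hence this landscape and all sufficiently close ones are $(b,200)$-regular. Every large $\ell$ is obtained by taking $n=\ell-124$.

*The initial climb.* By Step 1 of the proof of Proposition 4 and continuity, for small $s$ and $\sigma$ the mean of $|x|$, in the original labelling, exceeds $n-1$ at some time. After relabelling, the mean of $|g|$ at that time exceeds $\ell-135$.

*Persistence.* Every $g\ne g^*$ satisfies

$$2^{1-d(g,g^*)}v_g<v_{g^*}.\tag{14}$$

For type $a^L$ this holds because $\sigma>0$. For the other types it follows from the hypothesis of Lemma 3 verified above. Applying Lemma 3 to whole genotypes, we obtain a neighbourhood of the pure state $g^*$ that is attracted to it under all nearby landscapes. Our orbit enters the interior of this neighbourhood in finite time. By continuity, so do the orbits for all sufficiently close landscapes and initial distributions. The initial climb persists for the same reason. ∎

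**Proof of Corollary 1.** For the upper bounds, apply Lemma 1, using $d\le\ell$ and $\mathbb E_g\,d(g,h)=\ell/2$ for every $h$.

In Theorem 2 we have $\Psi_S=\Psi_{\mathbf 0}$, and (2) gives $\Psi_g-\Psi_{\mathbf 0}\ge(|g|-200)\ln b$. This proves the lower bounds. It also shows that $\Psi_g\le\Psi_S$ requires $|g|\le200$, which holds for at most $(\ell+1)^{200}$ genotypes. ∎

**Proof of Theorem 3.** Let $X_t$ count the adults of genotype $\mathbf 0$, and let $Z_t$ be the sum of $\Lambda^{|g|}$ over all other adults.

Suppose that $Z_t\le\delta X_t$. An adult not of genotype $\mathbf 0$ is then paired with another such adult with probability at most $\delta$. By (14) and the computation in Lemma 3, there are $\Lambda\ge1$ and $0<\rho<1$ such that, for all small $\delta$,

$$\mathbb E[Z_{t+1}\mid\text{past}]\le\rho\lambda Z_t.$$

Fix $\mu\in(\rho\lambda,\lambda)$, with $\mu>1$ if $\lambda>1$. Take $\delta$ so small that $(1-\delta)\lambda>\mu$. At least $(1-\delta)X_t-1$ adults of genotype $\mathbf 0$ are paired with each other. Their surviving offspring are binomially distributed, so Chebyshev's inequality gives

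$$\mathbb P(X_{t+1}<\mu X_t\mid\text{past})=O(1/X_t).$$

Let $0<\xi<\delta$. Over any fixed number of generations, the law of large numbers shows that the frequencies converge in probability to those given by (1). It also shows that the population size divided by $N$ converges to a positive constant. By Theorem 2, we may therefore restart time at a fixed generation at which, with probability tending to $1$, $Z_0\le\xi X_0$ and $X_0$ is of order $N$. Condition on such a state.

Let $\tau$ be the first time at which $X_t<\mu^tX_0$ or $Z_t>\delta\mu^tX_0$. Before $\tau$ both estimates above apply, so

$$\mathbb E[Z_t;\ \tau\ge t]\le(\rho\lambda/\mu)^t\,\xi\mu^tX_0.\tag{15}$$

By Markov's inequality and a geometric sum, the second alternative triggers $\tau$ with probability $O(\xi)$. The first triggers it by time $T$ with probability $O\big(\sum_{t<T}1/(\mu^tX_0)\big)$.

If $\lambda>1$, it follows that $\mathbb P(\tau<\infty)=O(\xi)+o(1)$. On $\{\tau=\infty\}$, inequality (15) implies that $Z_t/X_t\to0$ almost surely. Chebyshev's inequality and the Borel–Cantelli lemma then give $X_{t+1}/X_t\to\lambda$.

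If $\lambda<1$, let $T$ be the last time with $\mu^TX_0\ge1/\xi$. Then $T\to\infty$ with $N$, and $\mathbb P(\tau\le T)=O(\xi)$. By (15),

$$\mathbb E[Z_T;\ \tau\ge T]\le(\rho\lambda/\mu)^T/\mu\to0.$$

So with probability $1-O(\xi)-o(1)$, only genotype $\mathbf 0$ remains at time $T$. From then on the expected population size is multiplied by at most $\lambda$ in each generation, and extinction is almost sure.

In both cases, letting $\xi\to0$ completes the proof. ∎
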